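# No Algorithm Can Find the Latent (group) Invariants of a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A long-standing way to explain a neural network is to name a group of input transformations that it ignores. Ensign, Neville, Paul and Venkatasubramanian proved that finding such a group is NP-hard when it must act by permutations or by matrices. But the transformations studied in representation learning often become linear only after a nonlinear change of coordinates, and those coordinates are as unknown as the group.

In this paper we show that the question is then undecidable, in an all-or-nothing form. Given a classifier with six real inputs and one hidden layer, no algorithm can tell whether it is invariant under the entire orthogonal group in some coordinates, or under no nontrivial finite or compact Lie group in any coordinates. For real-valued outputs the result tolerates a constant error, and in that form it holds for every effectively universal architecture. Even when invariants exist, no computable function bounds the distortion of the coordinates that reveal them. Behind these results is a theorem in topology: in each dimension at least five, no algorithm separates the sphere from the manifolds that have no nontrivial periodic homeomorphism.

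**Keywords:** Neural Networks, Undecidability, Transformation Groups

## 1. Introduction

Which changes to its input does a neural network ignore? Since Minsky and Papert (1969), the standard form for an answer has been a group. If a network $\varphi$ is invariant under a group, then it factors through the orbits, and the map from an input to its orbit is the representation that the network has learned.

Ensign et al. (2017) asked whether this representation can be recovered from the network. They showed that finding an invariant permutation or matrix is NP-hard. They also raised the possibility that a larger class of operators might make it easier to find *some* invariant, and proposed studying other groups.

The larger class that matters most consists of nonlinear actions. Turning an object in space does not act linearly on the pixels of its photograph. A good representation is therefore often defined as one in which the group *becomes* linear (Cohen and Welling, 2015; Higgins et al., 2018), and methods for latent symmetry discovery search for an encoder and a group together (Yang et al., 2024). The general form of the question is thus: is there any system of coordinates in which a given network has a symmetry?

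### 1.1. Our Contributions

We show that this question is undecidable for every fixed number $n\ge 6$ of inputs (Section 5). It remains so under the promise that one of two extremes holds. In the first, the network is a function of $\|h(x)\|$ for an invertible encoder $h$, so it is invariant under a copy of $O(n)$. In the second, it is invariant under no homeomorphism of finite order except the identity. In particular, for every nontrivial compact $G\le O(n)$, it is undecidable whether a network has a latent $G$-invariance.

The negative case can be strengthened to exclude even approximate invariants with constant error (Section 5.1). It also yields a strengthening of Novikov's theorem that spheres cannot be recognized (Section 5.2). We then show that some fully symmetric networks have no explanation of computably bounded size (Section 6). Finally, we extend the approximate result to every effectively universal architecture (Section 7). None of these results uses a complexity assumption.

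## 2. Related Work

Earlier complexity results fix the way in which the candidate group acts. Besides the hardness results of Ensign et al. (2017), these include the bounds of Agrawal and Thierauf (2000) for permutations of Boolean variables, and the graph isomorphism hardness of computing the symmetries of an architecture (Hume et al., 2026). Soleymani et al. (2026) study the discovery of a subgroup of a known finite group. For identifiable networks, such as tanh networks (Vlačić and Bölcskei, 2021), linear invariants are reflected in the weights (Shahverdi et al., 2026). For threshold and ReLU networks, the existence of a linear invariant is decidable by quantifier elimination.

The closest results are topological. Building on Adian (1957) and Rabin (1958), Novikov proved that the $d$-sphere cannot be recognized for $d\ge5$ (see Volodin et al., 1974). This already suffices to make invariance under the full group $O(n)$ undecidable. Nabutovsky and Weinberger (2000) showed that spheres cannot be separated from manifolds of positive simplicial volume, and these have no nontrivial smooth circle action (Yano, 1982). Those results do not exclude finite groups or approximate invariants. We are not aware of an earlier undecidability result with the gap proved here.

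We borrow several techniques. Borel showed that a closed aspherical manifold has no finite symmetries if its fundamental group has trivial center and no outer automorphisms (see Conner and Raymond, 1972). Donnelly and Schultz (1982) and Gottlieb et al. (1985) weakened asphericity to a condition on the fundamental class. Lemma 8 adapts this argument to maps that preserve a manifold only approximately. Controlling the automorphisms of a group by generating it with rigid subgroups is an idea of Miller and Schupp (1971). The surgery in Lemma 7 follows Kervaire (1969) and Novikov. Passing to algebraic hypersurfaces, and deducing noncomputable geometric bounds from undecidability, follows Nabutovsky (1995).

## 3. Preliminaries

The input space $D$ is the open unit ball in $\mathbb R^n$. Networks have rational weights, and $|\varphi|$ is the description length of a network $\varphi$. We write $\operatorname{clip}(z)=\max(-1,\min(1,z))$.

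**Definition 1 (Symmetry group)** *A* symmetry group *is a compact Lie group $G$ with a faithful continuous action on $D$. Finite groups are included.*

**Definition 2 (Invariance)** *A function $\varphi:D\to\mathbb R$ is* $\epsilon$-approximately $G$-invariant *if $|\varphi(gx)-\varphi(x)|\le\epsilon$ for all $g\in G$ and $x\in D$. It is* $G$-invariant *if this holds with $\epsilon=0$.*

Every nontrivial symmetry group contains an element of prime order, and every infinite one contains an element of order two.

A group is *perfect* if its abelianization is trivial. It is *complete* if its center is trivial and all its automorphisms are inner. A *homology $d$-sphere* is a closed smooth manifold with the integral homology of $S^d$. For a closed connected oriented $d$-manifold $M$, a homomorphism $\rho:\pi_1M\to P$ sends the fundamental class to a class $\rho_*[M]\in H_d(P;\mathbb Z)$. We call a class *primitive* if its image in $H_d(P;\mathbb F_p)$ is nonzero for every prime $p$.

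Besides textbook algebraic and differential topology and Bass–Serre theory (Serre, 1980), we use the following results.

- **(F1)** A finite-order homeomorphism of a connected manifold that fixes a nonempty open set pointwise is the identity. There is also an $\eta>0$ such that every nontrivial finite group of homeomorphisms of $D$ has an orbit of diameter at least $\eta$ (Newman's theorems; see Bredon, 1972, III.9).
- **(F2)** A compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a ball (Smale; see Milnor, 1965, §9).
- **(F3)** Two orientation-preserving smooth embeddings of a closed $n$-ball in $D$ differ by a compactly supported diffeomorphism of $D$ (Palais, 1960).
- **(F4)** A homology sphere of dimension at least five bounds a compact contractible smooth manifold after connected sum with a suitable homotopy sphere (Kervaire, 1969).
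- **(F5)** The first-order theory of the real field is decidable, and compact semialgebraic pairs defined over $\mathbb Q$ can be triangulated by an algorithm (Basu et al., 2006).
- **(F6)** There is a finitely presented group $H$ of cohomological dimension two with unsolvable word problem (Collins and Miller, 1999). We fix it throughout.
- **(F7)** In each dimension $m\ge3$ there is a closed hyperbolic manifold with trivial isometry group (Belolipetsky and Lubotzky, 2005). By Mostow rigidity, every automorphism of its fundamental group is inner.

## 4. Neural networks and latent invariants

Suppose an encoder embeds $D$ in a latent space of any dimension, and a compact group of matrices preserves the image. Decoding gives a continuous action on $D$. So every explanation of this kind yields a symmetry group, once we divide by the elements that act trivially. We now name the best and worst cases.

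**Definition 3 (Radial and asymmetric functions)** *A function $\varphi$ is* radial *if $\varphi(x)=\varphi'(\|h(x)\|)$ for some function $\varphi'$ and some bi-Lipschitz homeomorphism $h:D\to D$. It is* $\epsilon$-asymmetric *if it is not $\epsilon$-approximately invariant under any nontrivial symmetry group. It is* asymmetric *if it is $0$-asymmetric.*

A radial function is invariant under $O(n)$ acting by $x\mapsto h^{-1}(Mh(x))$, and a single learned feature explains it completely.

Our definitions require the group to be compact and measure error uniformly. The next lemma shows that dropping either requirement makes the question vacuous.

**Lemma 4** *Let $n\ge2$ and let $\varphi:D\to\{0,1\}$ be measurable.*

1. *If $\varphi$ is constant on some ball, it is invariant under a faithful smooth action of $\mathbb R$.*
2. *$\varphi$ agrees with a radial classifier outside a set of arbitrarily small volume.*

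**Proof** For the first part, take the flow of $\beta(x)e_1$, where $\beta$ is a bump function supported in the ball. For the second, approximate $\varphi^{-1}(1)$ in measure by finitely many disjoint closed balls. Join them along a tree of thin tubes to obtain one smooth ball. Its indicator is radial by (F3). ■

Allowing noncompact Lie groups that act properly would not change our results. Our classifiers have a nonempty compact positive class, and a properly acting group that preserves it is compact.

## 5. Finding any latent invariant is undecidable

We begin with exact invariants of classifiers.

**Problem 5.1 (FINDLATENT)** ***Input:*** *A network computing $\varphi:D\to\{0,1\}$, promised to be radial or asymmetric.*

***Output:*** *Which of the two holds.*

**Theorem 5** *For every fixed $n\ge6$,* FINDLATENT *is undecidable for each of the following classes:*

1. *classifiers $\mathbf 1[\psi\ge0]$, where $\psi$ has one hidden layer and any one of the activations ReLU, sigmoid, tanh and GELU;*
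2. *classifiers $\mathbf 1[q\ge0]$, where $q$ is a polynomial;*
3. *circuits of threshold gates of depth three.*

**Proof**

Put $d=n-1$. We reduce from the word problem of $H$. A word $\omega$ will be turned into a group, then into a decision region, and finally into a network. The first step produces a group that is either trivial or very rigid.

**Lemma 6** *There are a homology $d$-sphere $N$ and an algorithm that turns a word $\omega$ into a finite presentation of a perfect group $P_\omega$ and a homomorphism $\iota:\pi_1N\to P_\omega$ such that:*

1. *if $\omega=1$ in $H$, then $P_\omega$ is trivial;*
2. *otherwise $P_\omega$ is torsion-free and complete, and $\iota_*[N]$ is primitive.*

The second step realizes this group on a decision boundary.

**Lemma 7** *Let $P$ be a finitely presented perfect group and let $\iota:\pi_1N\to P$ be a homomorphism. There are a compact contractible smooth $n$-manifold $W\subset D$, with suitably oriented boundary $\Sigma$, and a surjection $\rho:\pi_1\Sigma\to P$ with central kernel, such that $\rho_*[\Sigma]=\iota_*[N]$.*

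The third step turns rigidity of the group into absence of symmetry. We state it for approximate symmetries, which we will need later.

**Lemma 8** *Let $\Sigma$ be a closed connected oriented smooth $d$-manifold. Let $\rho:\pi_1\Sigma\to P$ be a surjection with central kernel, where $P$ is torsion-free and complete and $\rho_*[\Sigma]$ is primitive. Let $X$ be a connected $n$-manifold without boundary, and let $f:X\to[-1,1]$ be continuous. Suppose $\{|f|<1\}$ can be identified with $\Sigma\times(-1,1)$ so that $f$ is the second coordinate. Then no homeomorphism $g$ of $X$ of prime order satisfies*
$$|f(g^ix)-f(x)|<\tfrac12\qquad\text{for all } i\in\mathbb Z,\ x\in X.$$

These lemmas are proved in Appendices A, B and C. We now give the reduction.

**From a word to a polynomial.** Call a rational polynomial $q$ *regular* if $q<-2$ on the unit sphere and $\|\nabla q\|\ge1$ at every point of $D$ where $|q|\le2$. For such $q$, the set $W_q=\{x\in D:q(x)\ge0\}$ is a compact smooth manifold with boundary $\Sigma_q=\{x\in D:q(x)=0\}$. By (F5) we can enumerate the regular polynomials and triangulate each pair $(W_q,\Sigma_q)$.

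We search for a regular $q$, an orientation of $\Sigma_q$ and a homomorphism $\rho:\pi_1\Sigma_q\to P_\omega$ satisfying the conclusion of Lemma 7. Each required property has a finite certificate, because every true equality of words in a finitely presented group has a finite derivation.

- *$W_q$ is contractible.* Compute its homology and derive that each generator of its fundamental group is trivial.
- *$\rho$ is a surjective homomorphism.* Give words $\rho(x)$ for the generators $x$ of $\pi_1\Sigma_q$ and words $s(y)$ for the generators $y$ of $P_\omega$. Derive that $\rho$ kills the relators and that $\rho(s(y))=y$.
- *Its kernel is central.* The kernel is normally generated by the words $x^{-1}s(\rho(x))$ and the words $s(R)$, for $R$ a relator of $P_\omega$. Derive that each of these commutes with each generator.
- *$\rho_*[\Sigma_q]=\iota_*[N]$.* Triangulations give cycles for both classes in the bar complex of $P_\omega$. Exhibit a finite chain whose boundary is their difference, together with the word equalities needed to check this.

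The search terminates. Indeed, let $W$ be given by Lemma 7, and approximate a smooth defining function for it by a rational polynomial in the $C^1$ norm. A close enough approximation defines a diffeomorphic region, and a large multiple of it is regular.

Let $q$ be the polynomial found, and write $W=W_q$, $\Sigma=\Sigma_q$ and $f=\operatorname{clip}q$. The flow of $\nabla q/\|\nabla q\|^2$ identifies $\{x\in D:|q|\le2\}$ with $\Sigma\times[-2,2]$. In these coordinates $q(s,t)=t$, and the curves $t\mapsto(s,t)$ have speed at most one.

**The case $\omega=1$.** Here $P_\omega$ is trivial, so $\pi_1\Sigma$ is abelian. Since $\Sigma$ bounds a contractible manifold, it is a homology sphere. Hence it is simply connected, and $W$ is a ball by (F2).

The region $\{q\ge-2\}$ is $W$ with a collar attached, so it is also a ball. By uniqueness of collars, it has an orientation-preserving diffeomorphism onto the round ball of radius $1/2$ that sends the levels $q=t$, for $-2\le t\le1$, to concentric spheres. By (F3) this extends to a compactly supported diffeomorphism of $D$. Thus $f$ and $\mathbf 1_W$ are radial.

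**The case $\omega\ne1$.** Now $\Sigma$ satisfies the hypotheses of Lemma 8. It has no homeomorphism $g$ of prime order, since $g\times\mathrm{id}$ would contradict the lemma on $X=\Sigma\times(-1,1)$.

Suppose a finite-order homeomorphism $g$ of $D$ preserves $W$. It preserves $\Sigma$, and therefore fixes $\Sigma$ pointwise. The map equal to $g$ on $W$ and to the identity elsewhere is then a homeomorphism of finite order. By (F1) it is the identity. So $g$ fixes $W$ pointwise, and a second application of (F1) gives $g=\mathrm{id}$. Thus $\mathbf 1_W$ is asymmetric. This proves the theorem for polynomials.

**From a polynomial to a network.** We find a network $\psi$ with one hidden layer such that $e=\psi-q$ has supremum norm and Lipschitz constant below $1/4$ on $\overline D$. For ReLU, write $q$ as a rational combination of powers of rational linear forms, and interpolate each power piecewise linearly on a fine grid. For the three smooth activations, such networks are dense in $C^1(\overline D)$ (Pinkus, 1999, Theorem 4.1). The two strict inequalities can be verified numerically when they hold, so a search finds $\psi$.

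Let $\chi:[-2,2]\to[0,1]$ be $2$-Lipschitz, equal to $1$ on $[-3/2,3/2]$ and to $0$ at $\pm2$. Define
$$\theta(s,t)=\bigl(s,\ t+\chi(t)e(s,t)\bigr)$$
on the collar, and let $\theta$ be the identity elsewhere. The perturbation is $3/4$-Lipschitz in $t$, so $\theta$ is a bi-Lipschitz homeomorphism of $D$. Where $|q|\le3/2$ we have $q\circ\theta=\psi$. Everywhere else these two functions have the same sign and absolute value above one. Therefore
$$\operatorname{clip}\psi=f\circ\theta. \tag{1}$$
It follows that $\mathbf 1[\psi\ge0]=\mathbf 1_W\circ\theta$ is radial if $\omega=1$ and asymmetric otherwise.

Finally, when $\psi$ is a ReLU network, $\{\psi\ge0\}$ is a computable finite union of rational convex polyhedra. Its indicator is an OR of ANDs of halfspaces, which is a threshold circuit of depth three. ■

### 5.1. Approximate invariants are also undecidable

A trained network is rarely exactly invariant, so one might hope that some tolerance removes the obstruction. It does not, even when the tolerance is a constant fraction of the output range.

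**Problem 5.2 (APPROXFINDLATENT$_\epsilon$)** ***Input:*** *A network computing $\varphi:D\to[-1,1]$, promised to be radial or $\epsilon$-asymmetric.*

***Output:*** *Which of the two holds.*

**Theorem 9** *For $n\ge6$ and $0\le\epsilon<1/2$,* APPROXFINDLATENT$_\epsilon$ *is undecidable for networks $\operatorname{clip}\psi$, with $\psi$ as in Theorem 5. In particular, it is undecidable for ReLU networks with two hidden layers.*

**Proof** We use the same reduction. If $\omega=1$, then $f$ is radial. Otherwise, Lemma 8 with $X=D$ shows that $f$ is $\epsilon$-asymmetric. Both properties pass to $\operatorname{clip}\psi$ by (1). Clipping takes one further layer of two ReLUs. ■

### 5.2. Spheres cannot be told from asymmetric manifolds

The two cases in the proof of Theorem 5 also give a statement with no network in it.

**Corollary 10** *For each $d\ge5$ there is a computable sequence of closed smooth $d$-manifolds, each either diffeomorphic to $S^d$ or without any nontrivial homeomorphism of finite order, such that no algorithm decides which.*

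**Proof** Take the hypersurfaces $\Sigma_q$ produced from the words $\omega$. ■

## 6. Invariants that exist can be too large to write down

Suppose we are told that a network is radial and only want to see one of its symmetries. This fails for a reason independent of how we search.

**Theorem 11** *Let $n\ge6$ and let $B:\mathbb N\to\mathbb N$ be computable. There is a radial ReLU network $\varphi$ with two hidden layers and the following property. If $\varphi$ is $1/3$-approximately invariant under a nontrivial symmetry group $G$, then either $G$ is finite of order greater than $B(|\varphi|)$, or some element of $G$ has Lipschitz constant greater than $B(|\varphi|)$.*

**Proof** We may assume $B\ge2$. Suppose the theorem fails for $B$. Given $\omega$, let $\varphi$ be the network of Theorem 9 and put $K=B(|\varphi|)$. Fix a rational $\eta$ as in (F1). For each prime $p\le K$, let $\mathcal G_p$ be the set of $K$-Lipschitz maps $g:\overline D\to\overline D$ with
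$$g^p=\mathrm{id},\qquad \max_{i,x}|\varphi(g^ix)-\varphi(x)|\le\tfrac13,\qquad \max_{i,x}\|g^ix-x\|\ge\eta .$$
If $\omega=1$, then some $\mathcal G_p$ is nonempty, by our supposition and (F1). If $\omega\neq1$, then all are empty, since a member would restrict to a homeomorphism of $D$ of order $p$ and $\varphi$ is $1/3$-asymmetric.

Emptiness of $\mathcal G_p$ can be verified in finite time. Let $Q_k$ be a finite rational $2^{-k}$-net of $\overline D$. Rounding a member of $\mathcal G_p$ gives a map $Q_k\to Q_k$ that meets the Lipschitz bound and the three displayed conditions up to an additive error $c2^{-k}$. Here $c$ is computable from $K$, $p$ and $\varphi$. Conversely, if such finite maps exist for all $k$, the Arzelà–Ascoli argument gives a subsequence converging uniformly to a member of $\mathcal G_p$. So $\mathcal G_p$ is empty exactly when one of these finite searches fails.

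The words with $\omega\ne1$ are therefore recursively enumerable. So are the words with $\omega=1$, which contradicts (F6). ■

If $h$ is any encoder witnessing that this $\varphi$ is radial, then $x\mapsto h^{-1}(-h(x))$ is an invariant of order two. Hence $\operatorname{Lip}(h)\operatorname{Lip}(h^{-1})>B(|\varphi|)$. The Lipschitz constant of a ReLU network is computably bounded in terms of its description length. So there is also no computable bound on the size of a ReLU network needed to compute an approximately invariant involution.

## 7. General Networks

Lemma 8 tolerates any small uniform change in the function. The obstruction therefore belongs to the task, and every architecture that can fit the task inherits it. The following definition adapts the general architectures of Ensign et al. (2017) to real inputs. We need no bound on size.

**Definition 12 (Effectively universal architecture)** *A class of finitely described functions $D\to\mathbb R$ is* effectively universal *if some algorithm, given a rational polynomial and a rational $\delta>0$, returns a member of the class within $\delta$ of that polynomial everywhere on $D$.*

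By exhaustive search, this holds for any effectively enumerable class of computable functions that is dense in $C(\overline D)$. Examples include networks with one hidden layer and any computable continuous nonpolynomial activation (Pinkus, 1999, Theorem 3.1).

**Theorem 13** *Let $n\ge6$ and let $0<\delta<1/6$ be rational. In an effectively universal class, no algorithm separates the networks that are $\delta$-approximately invariant under a faithful action of $O(n)$ from those that are $1/3$-asymmetric.*

**Proof** Given $\omega$, construct $f$ as in Theorem 5. Use (F5) to search for a polynomial within $\delta/4$ of $f$, and then obtain a network $\varphi$ within $\delta/4$ of that polynomial.

If $\omega=1$, then $f$ is $O(n)$-invariant, so $\varphi$ is $\delta$-approximately invariant. If $\omega\ne1$, a group that changes $\varphi$ by at most $1/3$ changes $f$ by at most $1/3+\delta<1/2$. It is trivial by Lemma 8. ■

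## 8. Conclusions and Future Work

Once the coordinates are allowed to vary, recovering the invariants of a network passes from NP-hard to undecidable. A method for latent symmetry discovery that always halts must therefore misjudge some network that has either full orthogonal symmetry or none. By Lemma 4, replacing uniform error by average error makes every binary classifier look symmetric. Guarantees for such methods will need further assumptions, for example a bound on the distortion of the encoder. It would be useful to know the complexity of the problem as a function of that bound.

Our results concern worst-case networks with at least six inputs. Extending Corollary 10 to $d=4$ would show that the $4$-sphere cannot be recognized, which as far as we know is open. With three inputs, the geometrization of $3$-manifolds suggests that an algorithm might exist.

## Appendix A. Proof of Lemma 6

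### A.1. A homology sphere with a primitive class

**Lemma 14** *For every $d\ge3$ there is a homology $d$-sphere $N_d$ whose fundamental group $\Gamma_d$ has finite cohomological dimension and whose fundamental class is primitive in $H_d(\Gamma_d)$.*

**Proof** For $d=3$ take an aspherical homology sphere, such as the Brieskorn sphere $\Sigma(2,3,7)$.

Let $d\ge4$, and write $N=N_{d-1}$ and $\Gamma=\Gamma_{d-1}$. The group $\Gamma$ is nontrivial and torsion-free. Let $N^\circ$ be $N$ with an open ball removed, so that $N^\circ$ is acyclic. Then
$$M=\partial(N^\circ\times B^2)=(N^\circ\times S^1)\cup(S^{d-2}\times B^2)$$
is a homology $d$-sphere with fundamental group $\Gamma$.

Choose an embedded loop in $M$ that is not null-homotopic. Form $N_d$ by replacing its tubular neighborhood $S^1\times B^{d-1}$ with $S^1\times N^\circ$. Collapsing $N^\circ$ to $B^{d-1}$ relative to the boundary is a homology equivalence, so $N_d$ is a homology sphere. The loop has infinite order and codimension at least three. By van Kampen's theorem,
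$$\Gamma_d=\Gamma*_{\mathbb Z}(\mathbb Z\times\Gamma),$$
which has finite cohomological dimension.

Joining $M\times[0,1]$ to $S^1\times N\times[0,1]$ by a copy of $S^1\times B^{d-1}\times[0,1]$ gives a bordism from $M\sqcup(S^1\times N)$ to $N_d$ with fundamental group $\Gamma_d$. With suitable orientations, $[N_d]=[M]+[S^1\times N]$ in $H_d(\Gamma_d)$. By Mayer–Vietoris,
$$H_d(\Gamma;\mathbb F_p)\oplus H_d(\mathbb Z\times\Gamma;\mathbb F_p)\to H_d(\Gamma_d;\mathbb F_p)$$
is injective. The class $[S^1\times N]$ is nonzero in the second summand by induction and the Künneth formula. ■

### A.2. Free subgroups of hyperbolic manifold groups

**Lemma 15** *Let $\Lambda$ be the fundamental group of a closed hyperbolic manifold of dimension $m\ge3$. For every sufficiently large $r$ there are $a_0,\dots,a_r\in\Lambda$ such that:*

1. *they freely generate a free subgroup $F$;*
2. *the normal closure of $a_1,\dots,a_r$ is $\Lambda$;*
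3. *if $\lambda\in\Lambda$ and $\lambda^{-1}a_j\lambda\in F$ for some $j$, then $\lambda\in F$.*

**Proof** We use the standard properties of the action on hyperbolic space $\mathbb H^m$. Each nontrivial element translates along an axis, whose stabilizer is a maximal cyclic subgroup. There are infinitely many conjugacy classes of such subgroups. The pairs of endpoints of axes are dense among pairs of points at infinity.

Choose $a_0,\dots,a_r$ to generate pairwise nonconjugate maximal cyclic subgroups, so that each member of a finite generating set of $\Lambda$ is conjugate to a power of one of $a_1,\dots,a_r$. Then (2) holds, and it survives conjugating each $a_j$ separately. Let $L$ exceed all their translation lengths.

Let $C_j$ be the complement of an open fundamental slab for $\langle a_j\rangle$, bounded by two hyperplanes orthogonal to the axis. Every nonzero power of $a_j$ maps $\mathbb H^m\setminus C_j$ into $C_j$. The closure of $C_j$ misses an open set at infinity. Choose an element of $\Lambda$ with its repelling point in that set. Its high powers move $C_j$ into arbitrarily small neighborhoods of its attracting point. We can take these attracting points distinct for different $j$. After conjugating the $a_j$, we may therefore assume that the sets $C_j$ are pairwise at distance greater than $L$.

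Fix a point $o$ outside all the $C_j$. Consider a word $v=a_{j_1}^{e_1}\cdots a_{j_s}^{e_s}$ with nonzero exponents and distinct consecutive indices. Let $v_i$ be the product of its first $i$ syllables, and put $E_i=v_{i-1}C_{j_i}$. The $L$-neighborhood of $C_{j_{i+1}}$ misses $C_{j_i}$, so the $L$-neighborhood of $E_{i+1}$ lies in $E_i$. Also $vo\in E_s$ and $o\notin E_1$. Hence $v\ne1$, which proves (1), and $\operatorname{dist}(o,vo)\ge(s-1)L$.

Applying this bound to powers shows that a cyclically reduced word with $s\ge2$ syllables has translation length at least $sL$. So if $\lambda^{-1}a_j\lambda\in F$, it equals $ba_i^eb^{-1}$ for some $b\in F$ and some $i$ and $e$. Then $\lambda b$ carries the axis of $a_i$ to the axis of $a_j$. This forces $i=j$ and $\lambda b\in\langle a_j\rangle$, which proves (3). ■

### A.3. The groups $P_\omega$

**Proof of Lemma 6**

**Construction.** Take $N=N_d$ and $\Gamma=\Gamma_d$ from Lemma 14. Put
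$$K=\Gamma*H,\qquad A=K*\langle t\rangle .$$
The group $A$ has finite cohomological dimension, so it is torsion-free. Fix nontrivial generators $y_1,\dots,y_{k-2}$ of $K$, each lying in $\Gamma$ or in $H$.

Use (F7) to choose groups $\Lambda_1,\dots,\Lambda_k$ from manifolds of distinct dimensions, all at least three and greater than the cohomological dimension of $A$. These groups are pairwise nonisomorphic, and none embeds in $A$. Apply Lemma 15 with a common $r\ge2$ to get elements $a_{i,0},\dots,a_{i,r}$ generating $F_i\le\Lambda_i$.

Set $y_{k-1}=t^{r+1}$ and $y_k=t^{r+2}$, so that $y_1,\dots,y_k$ generate $A$. Fix $z\in\Gamma\setminus\{1\}$. All of this is finite data independent of $\omega$.

Given $\omega$, put $w=\omega z\omega^{-1}z^{-1}$ and $u_j=t^jwt^{-j}$. Define
$$P_\omega=\bigl\langle A,\Lambda_1,\dots,\Lambda_k\ \big|\ a_{i,0}=y_i,\ \ a_{i,j}=u_j\quad(1\le i\le k,\ 1\le j\le r)\bigr\rangle ,$$
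and let $\iota$ be induced by the inclusion $\Gamma\le A$.

**Collapse.** In any quotient of $P_\omega$ in which $w=1$, all the $a_{i,j}$ with $j\ge1$ are trivial. Then each $\Lambda_i$ is trivial, hence each $y_i$ is trivial, and so the whole quotient is trivial. Thus $P_\omega$ is trivial when $\omega=1$. Since $w$ is a commutator, the same argument shows that $P_\omega$ is always perfect.

From now on assume $\omega\ne1$, and write $P=P_\omega$.

**A tree of groups.** Put $K_j=t^jKt^{-j}$. For $\ell\in\{r+1,r+2\}$, the elements of $A$ whose $t$-exponent sum is divisible by $\ell$ form the subgroup
$$A_\ell=\langle t^\ell\rangle*K_0*\cdots*K_{\ell-1}.$$
For each $i$, the elements $y_i,u_1,\dots,u_r$ have infinite order and lie in distinct free factors of one such $A_\ell$. They therefore freely generate a free group, which the relations identify with $F_i$.

So $P$ is the fundamental group of a star of groups, with center $A$, leaves $\Lambda_i$ and edge groups $F_i$. In particular, it is torsion-free. Free groups have no homology above degree one, so $H_d(A;\mathbb F_p)\to H_d(P;\mathbb F_p)$ is injective by Mayer–Vietoris. As $\Gamma$ is a retract of $A$, the class $\iota_*[N]$ is primitive.

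It remains to prove that $P$ is complete. Let $\mathcal T$ be its Bass–Serre tree. The vertices of $\mathcal T$ are the cosets of $A$ and of the $\Lambda_i$, and its edges are the cosets of the $F_i$.

**Only the identity commutes with both $u_1$ and $u_2$.** We first show that $u_1$ fixes no coset of $A$ other than $A$ itself. Otherwise it fixes a path that begins with two edges $gF_i$ and $g\lambda F_i$, where $g\in A$ and $\lambda\in\Lambda_i\setminus F_i$. Then $v=g^{-1}u_1g$ satisfies
$$v\in F_i,\qquad \lambda^{-1}v\lambda\in F_i .$$

Within $A_\ell$, the element $v$ is conjugate into a free factor. A cyclically reduced word of $F_i$ with two or more syllables is also cyclically reduced in $A_\ell$, and so is not conjugate into a factor. Hence $v$ is conjugate in $F_i$ to a power of $y_i$ or of some $u_j$.

Now compare cyclic syllable lengths in $\Gamma*H*\langle t\rangle$. The element $v$ has length $4$, a nontrivial power of $y_i$ has length $1$, and $u_j^e$ has length $4|e|$. So $v=ba_{i,j}^{\pm1}b^{-1}$ for some $b\in F_i$. Lemma 15(3) gives $b^{-1}\lambda\in F_i$, a contradiction.

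An element commuting with $u_1$ preserves the fixed set of $u_1$, and therefore lies in $A$. In the free product $A=K*\langle t\rangle$, the centralizer of $u_j$ lies in $K_j$. Since $K_1\cap K_2=1$, the claim follows. In particular, $P$ has trivial center.

**Every subgroup isomorphic to some $\Lambda_i$ fixes a vertex.** Let $\Lambda$ be such a subgroup, and let $m\ge3$ be the dimension of its manifold. If $\Lambda$ fixes no vertex of $\mathcal T$, it splits nontrivially as an amalgam or HNN extension over a free group $E$. The vertex groups of this splitting have infinite index. They are fundamental groups of noncompact aspherical $m$-manifolds, so their $m$-th homology with $\mathbb F_2$ coefficients vanishes. Mayer–Vietoris then embeds $H_m(\Lambda;\mathbb F_2)=\mathbb F_2$ in $H_{m-1}(E;\mathbb F_2)=0$, which is impossible.

**Every automorphism $\alpha$ of $P$ is inner.** The group $\alpha(\Lambda_i)$ fixes a vertex and does not embed in $A$. So it lies in a conjugate $\Lambda'$ of some $\Lambda_j$. The group $\alpha^{-1}(\Lambda')$ also fixes a vertex, and it contains $\Lambda_i$. But $\Lambda_i$ fixes only its own vertex, because it is not free. Hence $\alpha^{-1}(\Lambda')=\Lambda_i$, and so $j=i$.

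All automorphisms of $\Lambda_i$ are inner. Thus $\alpha$ agrees on $\Lambda_i$ with conjugation by some $g_i\in P$. Every $\Lambda_i$ contains $u_1$ and $u_2$, so $g_1^{-1}g_i$ commutes with both, and $g_i=g_1$. The $\Lambda_i$ together contain all the $y_i$ and hence generate $P$. Therefore $\alpha$ is conjugation by $g_1$. ■

## Appendix B. Proof of Lemma 7

**Proof** Let $\widetilde P\to P$ be the universal central extension (Milnor, 1971, §5). It satisfies $H_1(\widetilde P)=H_2(\widetilde P)=0$. Its kernel $H_2(P)$ is finitely generated, so $\widetilde P$ is finitely presented. Since $N$ is a homology sphere, $H_1(\pi_1N)=H_2(\pi_1N)=0$. All central extensions of $\pi_1N$ therefore split, and $\iota$ lifts to $\widetilde P$.

Start with the spin manifold $N\times[0,1]$. Attach $1$-handles to its upper boundary so that the lift of $\iota$ extends to a surjection onto $\widetilde P$. Attach finitely many $2$-handles to kill the kernel, choosing their framings so that the spin structure extends. Call the result $V_1$, so that $\pi_1V_1=\widetilde P$.

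The relative chain complex of $(V_1,N)$ lies in degrees one and two, and $H_1(V_1)=0$. Hence the only possibly nonzero relative homology group is $H_2(V_1,N)\cong H_2(V_1)$, which is free. Since $H_2(\widetilde P)=0$, Hopf's theorem shows that a basis of it is represented by maps of $2$-spheres.

The manifold $V_1$ is built from its upper boundary by handles of index at least $n-2\ge4$, so these spheres can be moved into that boundary. As $d\ge5$, they can be made embedded and disjoint. Their normal bundles have rank at least three and vanishing $w_2$, so they are trivial. Attach $3$-handles along the spheres.

We obtain a cobordism $V$ from $N$ to a manifold $\Sigma$, with $H_*(V,N)=0$. By duality, $\Sigma$ is a homology sphere. Since $V$ is built from $\Sigma$ by handles of index at least $n-3\ge3$, we have $\pi_1\Sigma=\pi_1V=\widetilde P$. Let $\rho$ be the projection to $P$. The manifolds $N$ and $\Sigma$ are homologous in $V$, so $\rho_*[\Sigma]=\iota_*[N]$.

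Connected sum with a homotopy sphere changes none of these properties. By (F4) we may assume that $\Sigma$ bounds a compact contractible manifold $W$. The double of $W$ is simply connected and bounds the contractible manifold $W\times[0,1]$. By (F2) the double is diffeomorphic to $S^n$. Removing a point from the interior of the other half gives an embedding of $W$ in $D$. ■

## Appendix C. Proof of Lemma 8

**Proof** Suppose $g$ has prime order $p$ and satisfies the stated inequalities. Identify $\Sigma$ with $\{f=0\}$, and put
$$S=\{|f|<\tfrac12\},\qquad C=\{|f|<1\}.$$
Both sets deformation retract to $\Sigma$. For all $i$ we have $g^i\Sigma\subset S$ and $g^iS\subset C$. We will find an invariant neighborhood of $\Sigma$ whose quotient map is both nonzero and zero on top-degree cohomology.

**An invariant neighborhood.** We claim that $g\Sigma$ meets $\Sigma$. Otherwise, after replacing $f$ by $-f$ if necessary, $g\Sigma\subset\{f>0\}$. Write $X_\pm=\{\pm f>0\}$. The set $X_-\cup\Sigma$ is connected, because each component of $X_-$ has a limit point in $\Sigma$. It misses $g\Sigma$, so it lies in $gX_+$ or in $gX_-$. Any point with $f=-1/2$ lies in $gX_-$. Hence $X_-\subsetneq gX_-$, which is impossible for a map of finite order.

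The open set $U'=\bigcap_i g^iS$ is invariant and contains $\Sigma$. Let $U$ be its component containing $\Sigma$. By the claim, $gU=U$. Write $Y=U/\langle g\rangle$, and let $\kappa:U\to Y$ be the quotient map, which is proper.

**The covering defined by $\rho$ descends to $Y$.** Let $R:C\to\Sigma$ be the projection. The maps $Rg|_\Sigma$ and $Rg^{-1}|_\Sigma$ are homotopy inverses. Indeed, the homotopy along the collar from $Rg^{\pm1}|_\Sigma$ to $g^{\pm1}|_\Sigma$ stays in $S$, which $g^{\mp1}$ maps into $C$. So $g:S\to C$ induces an automorphism of $\pi_1\Sigma$, defined up to conjugation.

The kernel of $\rho$ is central and $P$ has trivial center, so this kernel is exactly the center of $\pi_1\Sigma$. The automorphism therefore descends to $P$, where it is inner. Let $E\to C$ be the principal $P$-bundle with monodromy $\rho$. We have shown that $g^*E\cong E|_S$. Hence $g$ lifts to a $P$-equivariant homeomorphism $\hat g$ of $E|_U$.

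The map $\hat g^p$ is a bundle automorphism covering the identity. The base $U$ is connected, the monodromy is onto $P$, and $P$ has trivial center. Thus $\hat g^p=\mathrm{id}$.

Over a fixed point of $g$, the map $\hat g$ acts on the fiber by an element of $P$ of order dividing $p$. This element is trivial, because $P$ is torsion-free. So $\hat g=g\times\mathrm{id}$ over a small connected invariant neighborhood on which $E$ is trivial. Away from its fixed points, $\langle g\rangle$ acts freely. It follows that $(E|_U)/\langle\hat g\rangle$ is a principal $P$-bundle over $Y$ whose pullback is $E|_U$. Since $Y$ is metrizable, this bundle has a classifying map $c:Y\to BP$.

**The quotient map is nonzero in top degree.** We use Alexander–Spanier cohomology with coefficients in $\mathbb F_p$. By primitivity there is $\xi\in H^d(BP)$ with $\langle\xi,\rho_*[\Sigma]\rangle\neq0$.

Consider the invariant set
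$$Z'=\{x\in X:\ \min_i f(g^ix)\le0\le\max_i f(g^ix)\}.$$
The values of $f$ on an orbit differ by less than $1/2$, so $Z'\subset U'$. The set $Z'$ is closed and lies in the compact set $\{|f|\le1/2\}$. Since $U$ is closed in $U'$, the set $Z=Z'\cap U$ is compact. It contains $\Sigma$.

On $U\setminus Z$, the indicator of $\{f>0\}$ is locally constant and invariant. It defines a class in $H^0(Y\setminus\kappa Z)$, whose coboundary gives a compactly supported class $\tau\in H^1_c(Y)$. The pullback $\kappa^*\tau$ is also given by the coboundary of the same indicator on $U\setminus\Sigma$. It is therefore Poincaré dual to $\Sigma$, and
$$\bigl\langle\kappa^*(c^*\xi\smile\tau),[U]\bigr\rangle=\pm\langle\xi,\rho_*[\Sigma]\rangle\ne0 .$$
Thus $\kappa^*:H^n_c(Y)\to H^n_c(U)$ is nonzero.

**The quotient map is zero in top degree.** Let $\Phi$ be the fixed set of $g$ in $U$, which we also regard as a closed subset of $Y$. By (F1) it has empty interior in $U$. So it has covering dimension at most $n-1$, and $H^n_c(\Phi)=0$. Hence $H^n_c(Y\setminus\Phi)\to H^n_c(Y)$ is onto.

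The space $Y\setminus\Phi$ is an $n$-manifold over which $\kappa$ is a $p$-fold covering. Its top compactly supported cohomology is spanned by classes supported in evenly covered balls. Such a class pulls back to $\sum_{i=0}^{p-1}(g^i)^*\beta$ for some $\beta\in H^n_c(U)$.

The manifold $U$ is connected and orientable, so $H^n_c(U)\cong\mathbb F_p$. An automorphism of $\mathbb F_p$ of order dividing $p$ is the identity. The sum is therefore $p\beta=0$. So $\kappa^*$ vanishes on $H^n_c(Y)$, a contradiction. ■
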